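# A Short Proof for Private Matrix Multiplication From Reed–Solomon-Coded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Li and Li gave strategies for Private and Secure Matrix Multiplication (PSMM) and Fully Private Matrix Multiplication (FPMM) with colluding servers. Their recovery threshold is a minimum over three choices of exponents, each of which must be checked against five families of interference terms. We give a short proof of their theorems in their setting: Reed–Solomon storage at distinct nonzero points, independent inputs, equal-sized blocks, and at least as many servers as the threshold.

The three choices are extreme cases of one construction, which packs block rows or block columns into groups of equal size. Its correctness, for both problems, follows from one degree bound and one congruence. Intermediate group sizes lower the threshold for some parameters. Along an explicit sequence of parameters, the ratio to the earlier threshold tends to $1/2$.

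**Index Terms.** Distributed matrix multiplication, index privacy, Reed–Solomon storage, colluding servers, recovery threshold.

## I. Introduction

A user who hands a large computation to remote servers would like to finish without waiting for the slowest of them. The user may also need to hide both the data and the choice of task. If the servers hold only coded fragments of an operand, the protocol must meet these demands using the fragments as they are stored.

Zhu, Li and Li [1] studied two such problems for matrix multiplication. In PSMM, a master multiplies its confidential matrix $\mathbf A$ by a matrix $\mathbf B^{(\theta)}$ from a public library. The library is stored on $N$ servers with an $(N,K)$ maximum-distance-separable (MDS) code, which [1] takes to be a Reed–Solomon code. No $S$ servers may learn anything about $\mathbf A$, and no $T$ servers anything about $\theta$. In FPMM, both factors come from coded libraries and both indices are hidden.

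The main theorem of [1] concerns PSMM with the product divided into $L\times M$ equal blocks. It states that the responses of any

$$
\begin{aligned}
P_0=\min\{&(L+1)(KM+K+T-1)+S-K-T,\\
&(M+1)(LK+S)+K+T-S-2,\\
&2LKM+K+S+T-2\}
\end{aligned}\tag{1}
$$

servers suffice, provided $P_0\le N$, and it bounds the communication and computation costs. A parallel theorem treats FPMM.

This paper proves both theorems, with their privacy guarantees and all their cost bounds, from one coefficient identity (Lemma 1). We write $L=GJ$ and pack the block rows into $G$ groups of size $J$. A degree bound separates the groups, and a congruence modulo $K$ separates the products within a group. Up to transposition, the three terms of (1) are the cases $J=1$ and $G=1$, so none needs its own verification. The only external result used is fast polynomial evaluation and interpolation, for the operation counts.

Section V checks that the strategies of [1] are themselves members of the family, and shows that other members can do better.

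### A. Related Work

*Coded and secure matrix multiplication:* Reading a sum of block products from a middle coefficient is the idea of MatDot codes [2] and entangled polynomial codes [3]. Each of our groups is encoded by the latter. Separating polynomials by large shifts is the classical Kronecker substitution. For two confidential factors, thresholds of the first two types in (1) appear in [4], [5], and of the third type in [6], [7].

Degree tables [6] are the usual tool for designing such codes; see [8]–[10] for recent constructions. Decodability is proved there by checking that the useful exponents avoid each region of interference in the table. We have not found the intermediate groupings of Lemma 1 in this literature.

*Private matrix multiplication:* Li and Hollanti [11] treated coded storage without collusion. Zhu and Li [12] converted secure multiplication codes into PSMM and FPMM strategies for replicated storage. The closest work is [1], which contains the only proof of (1) that we know. We keep its storage code and the form of its queries, which rest on Shamir's secret sharing [13] and the star-product principle of coded private information retrieval [14]. Our privacy and cost arguments are standard. The simplification lies in the proof of correctness.

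*Notation:* We write $[n]=\{1,\dots,n\}$. The indices $k,\ell,m,g,j$ start at $0$ and are less than $K,L,M,G,J$, respectively. Polynomials may have matrix coefficients, and $[x^e]p$ is the coefficient of $x^e$ in $p$. The symbol $\delta_{v,\theta}$ equals $1$ if $v=\theta$ and $0$ otherwise.

## II. Problem Formulations

We use the model of [1]. A master communicates with $N$ honest but curious servers over a finite field $\mathbb F$. The *view* of a set of servers consists of everything they store, receive and return. A strategy achieves *recovery threshold* $P\le N$ if any $P$ responses determine the desired product.

### A. Private and Secure Matrix Multiplication

The servers store a coded library $\mathbf B^{(1)},\dots,\mathbf B^{(V)}\in\mathbb F^{\omega\times\gamma}$. The master holds $\mathbf A\in\mathbb F^{\lambda\times\omega}$ and $\theta\in[V]$, and wants $\mathbf A\mathbf B^{(\theta)}$. It sends each server a share of $\mathbf A$ and a query, and each server returns one response. As in the proofs of [1], the matrix $\mathbf A$, the index $\theta$ and the library are mutually independent. For given $S,T\ge1$, we require:

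- **Secrecy:** the view of any $S$ servers is independent of $\mathbf A$.
- **Privacy:** the view of any $T$ servers is independent of $\theta$.

The upload cost $U$ counts the field symbols in all $N$ shares, and the download cost $D$ counts those in $P$ responses. These counts bound the entropies used in [1]. The numbers of field operations for encoding, for one server and for decoding are $C_{\mathbf A}$, $C_s$ and $C_d$. Following [1], we do not charge for generating or sending queries, whose size is independent of $\lambda,\omega,\gamma$.

### B. Fully Private Matrix Multiplication

The servers also store a coded library $\mathbf A^{(1)},\dots,\mathbf A^{(R)}\in\mathbb F^{\lambda\times\omega}$. The master sends only queries and wants $\mathbf A^{(\theta_{\mathbf A})}\mathbf B^{(\theta_{\mathbf B})}$. The two indices and the pair of libraries are mutually independent. For given $T_{\mathbf A},T_{\mathbf B}\ge1$, the view of any $T_{\mathbf A}$ servers must be independent of $\theta_{\mathbf A}$, and that of any $T_{\mathbf B}$ servers must be independent of $\theta_{\mathbf B}$.

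## III. Computation Strategy for PSMM

### A. MDS-Coded Storage for PSMM

Fix any distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F$. Assume, as in [1], that $L\mid\lambda$, $K\mid\omega$ and $M\mid\gamma$. Divide $\mathbf A$ into $L\times K$ equal blocks and each $\mathbf B^{(v)}$ into $K\times M$ equal blocks, and put

$$
a_\ell=\sum_k\mathbf A_{\ell,k}x^k,\qquad
b_m^{(v)}=\sum_k\mathbf B^{(v)}_{k,m}x^{K-1-k}.\tag{2}
$$

Server $i$ stores all the blocks $b_m^{(v)}(\alpha_i)$. This is the Reed–Solomon storage of [1]; changing $M$ only subdivides the same stored matrices differently. Block $(\ell,m)$ of the desired product is

$$
\sum_k\mathbf A_{\ell,k}\mathbf B^{(\theta)}_{k,m}=[x^{K-1}]\,a_\ell b_m^{(\theta)}.\tag{3}
$$

### B. General Construction for PSMM

Each server will multiply values of two polynomials of the form

$$
f=\sum_\ell x^{u_\ell}a_\ell+x^c\rho,\qquad
h=\sum_m x^{w_m}b_m+x^d\sigma,\tag{4}
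$$

where

$$
\deg a_\ell<K,\qquad \deg b_m<K,\qquad \deg\rho<s,\qquad \deg\sigma<t.\tag{5}
$$

The *tails* $\rho$ and $\sigma$ will contain all the randomness and all the unwanted library matrices. Decoding uses nothing about them except the bounds $s,t\ge1$.

**Lemma 1.** *Let $L=GJ$, and choose the shifts*

$$
\begin{gathered}
d=JKM,\qquad \Delta=d+(J-1)K+t,\qquad c=(G-1)\Delta+d,\\
u_{gJ+j}=g\Delta+jK,\qquad w_m=mJK.
\end{gathered}
$$

*For any matrix polynomials of compatible sizes satisfying (4) and (5), we have $\deg f<c+s$, $\deg h<d+t$, and*

$$
[x^{u_\ell+w_m+K-1}]\,fh=[x^{K-1}]\,a_\ell b_m\qquad\text{for all }\ell,m.\tag{6}
$$

*Proof.* The degree bounds hold because $u_\ell+K\le c$ and $w_m+K\le d$. Put $F_g=\sum_jx^{jK}a_{gJ+j}$, so that

$$
fh=\sum_{g'}x^{g'\Delta}F_{g'}h+x^c\rho h.\tag{7}
$$

Fix $\ell=gJ+j$ and $m$. The exponent on the left of (6) is $g\Delta+e$, where

$$
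e=(mJ+j)K+K-1,\qquad K-1\le e<d\le\Delta.
$$

*Only group $g$ contributes.* Every $F_{g'}h$ has degree at most

$$
(JK-1)+(d+t-1)=\Delta+K-2<\Delta+e.
$$

So the terms of (7) with $g'<g$ have degree less than $g\Delta+e$. The terms with $g'>g$ and the last term are divisible by $x^{g\Delta+d}$. Hence $[x^{g\Delta+e}]fh=[x^e]F_gh$.

*Only one product in the group contributes.* Since $e<d$, we may read this coefficient from

$$
F_gh\equiv\sum_{j',m'}x^{(m'J+j')K}a_{gJ+j'}b_{m'}\pmod{x^d}.
$$

All shifts in this sum are multiples of $K$, while $e\equiv-1\pmod K$. Each product $a_{gJ+j'}b_{m'}$ has its exponents in $\{0,\dots,2K-2\}$, and the only such exponent congruent to $-1$ is $K-1$. A summand therefore contributes only if $m'J+j'=mJ+j$, that is, if $(m',j')=(m,j)$. Its contribution is $[x^{K-1}]a_\ell b_m$. ∎

Since $(fh)^{\mathsf T}=h^{\mathsf T}f^{\mathsf T}$, the lemma also applies with the two factors exchanged. Thus a factorization $M=GJ$ also gives shifts $u_\ell,w_m,c,d$ for which its conclusions hold. We call a factorization of $L$ or of $M$ a *grouping*. For every grouping, $fh$ has degree less than $P=c+d+s+t-1$, where

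$$
P=\begin{cases}
(L+J)KM+(G-1)(J-1)K+Gt+s-1&\text{for a grouping of }L,\\
(M+J)KL+(G-1)(J-1)K+Gs+t-1&\text{for a grouping of }M.
\end{cases}\tag{8}
$$

Take $J=1$ in the first line, $J=1$ in the second, and $G=1$ in the second. These three *extreme groupings* give, respectively,

$$
(L+1)(KM+t)+s-t-1,\qquad (M+1)(LK+s)+t-s-1,\qquad 2LKM+s+t-1.\tag{9}
$$

*Example 1.* Let $K=2$, $L=M=4$ and $s=t=8$, and group the rows with $G=J=2$. Then

$$
\begin{aligned}
f&=(a_0+x^2a_1)+x^{26}(a_2+x^2a_3)+x^{42}\rho,\\
h&=b_0+x^4b_1+x^8b_2+x^{12}b_3+x^{16}\sigma.
\end{aligned}
$$

The first group delivers its eight blocks at the exponents $1,3,\dots,15$, and its product with $h$ has degree at most $26$. The second delivers its blocks at $27,29,\dots,41$, just below the tail of $f$. Here $P=73$, whereas all three values in (9) equal $79$.

For the PSMM strategy, fix a grouping with

$$
s=S,\qquad t=K+T-1,\qquad P\le N.
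$$

**Sharing.** The master draws a uniform polynomial $\rho$ of degree less than $S$ with coefficients in $\mathbb F^{\lambda/L\times\omega/K}$. It also draws uniform scalar polynomials $z_m^{(v)}$ of degree less than $T$. All draws are independent of each other and of the inputs. It forms $f$ as in (4), and the query polynomials

$$
q_m^{(v)}=\delta_{v,\theta}\,x^{w_m}+x^dz_m^{(v)}.\tag{10}
$$

Server $i$ receives the share $f(\alpha_i)$ and all the values $q_m^{(v)}(\alpha_i)$.

**Computation.** From its query and its storage, server $i$ computes the value at $\alpha_i$ of

$$
h=\sum_{v,m}q_m^{(v)}b_m^{(v)}
=\sum_mx^{w_m}b_m^{(\theta)}+x^d\sum_{v,m}z_m^{(v)}b_m^{(v)}.\tag{11}
$$

It returns $f(\alpha_i)h(\alpha_i)$.

**Reconstruction.** The last sum in (11) has degree at most $(T-1)+(K-1)<t$, so $f$ and $h$ satisfy (4) and (5). The master interpolates $fh$ from any $P$ responses. By (3) and (6), it then reads every block of $\mathbf A\mathbf B^{(\theta)}$ from a known coefficient.

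### C. Secrecy and Privacy Analysis

**Theorem 1.** *In the model of Section II-A, this strategy keeps $\mathbf A$ secret from any $S$ servers and $\theta$ private from any $T$ servers.*

*Proof.* Fix a scalar polynomial $p$, an exponent $e\ge0$, and $n$ of the points $\alpha_i$. Map each polynomial $z$ of degree less than $n$ to the values of $p+x^ez$ at these points. The points are distinct and nonzero, so interpolation shows that this map is a bijection onto $\mathbb F^n$. A uniform $z$ therefore gives uniform values, whatever $p$ is.

Now condition on $\mathbf A$, $\theta$ and the library. Every entry of $f$ and every query polynomial has the form $p+x^ez$, each with its own independent $z$. Hence the shares are independent of the queries, the shares of any $S$ servers are jointly uniform, and the queries of any $T$ servers are jointly uniform.

The queries do not involve $\mathbf A$, the shares do not involve $\theta$, and the responses are functions of the shares, queries and storage. So the conditional law of the view of $S$ servers does not depend on $\mathbf A$, and that of $T$ servers does not depend on $\theta$. The inputs are independent, so averaging over the other inputs proves both claims. ∎

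### D. Complexity Analysis

Write $\mu(n)=n(\log n)^2\log\log n$. We use the following textbook result.

**Lemma 2** ([15, Corollaries 10.8 and 10.12], with fast polynomial multiplication). *Over a field, a polynomial of degree less than $n$ can be evaluated at $n$ points, or interpolated from its values at $n$ distinct points, in $O(\mu(n))$ operations.*

**Theorem 2.** *Consider PSMM with the storage and partition of Section III-A. Fix any grouping, let $P$ be given by (8) with $s=S$ and $t=K+T-1$, and suppose $P\le N$. The strategy achieves recovery threshold $P$, with*

$$
U=\frac{\lambda\omega N}{LK},\qquad D=\frac{\lambda\gamma P}{LM},
$$

$$
C_{\mathbf A}=O\!\left(\frac{\lambda\omega\,\mu(N)}{LK}\right),\quad
C_s=O\!\left(\frac{V\omega\gamma}{K}+\frac{\lambda\omega\gamma}{LKM}\right),\quad
C_d=O\!\left(\frac{\lambda\gamma\,\mu(P)}{LM}\right).
$$

*In particular, these bounds are achieved with $P=P_0$ from (1) whenever $P_0\le N$.*

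*Proof.* Section III-B established the threshold. Substituting $s$ and $t$ in (9) gives the three terms of (1).

A share has $\lambda\omega/(LK)$ entries and a response has $\lambda\gamma/(LM)$ entries, which gives $U$ and $D$. Since $\deg f<c+s\le P\le N$, we may apply Lemma 2 to each entry of $f$ and of $fh$, which gives $C_{\mathbf A}$ and $C_d$. A server combines $VM$ blocks of $\omega\gamma/(KM)$ entries each and performs one block multiplication, which gives $C_s$. ∎

## IV. Computation Strategy for FPMM

### A. Storage and General Construction for FPMM

Define $a_\ell^{(r)}$ from $\mathbf A^{(r)}$ as in (2). As in [1], server $i$ now also stores all the blocks $a_\ell^{(r)}(\alpha_i)$. Fix a grouping with

$$
s=K+T_{\mathbf A}-1,\qquad t=K+T_{\mathbf B}-1,\qquad P\le N.\tag{12}
$$

The master uses the queries (10) with $(\theta,T)=(\theta_{\mathbf B},T_{\mathbf B})$. In place of a share, it sends server $i$ the values at $\alpha_i$ of

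$$
\tilde q_\ell^{(r)}=\delta_{r,\theta_{\mathbf A}}\,x^{u_\ell}+x^c\tilde z_\ell^{(r)},
$$

where the $\tilde z_\ell^{(r)}$ are fresh independent uniform scalar polynomials of degree less than $T_{\mathbf A}$. The server can then evaluate

$$
f=\sum_{r,\ell}\tilde q_\ell^{(r)}a_\ell^{(r)}
=\sum_\ell x^{u_\ell}a_\ell^{(\theta_{\mathbf A})}+x^c\sum_{r,\ell}\tilde z_\ell^{(r)}a_\ell^{(r)}\tag{13}
$$

at $\alpha_i$ by itself. It returns $f(\alpha_i)h(\alpha_i)$.

### B. Privacy and Complexity Analyses

**Theorem 3.** *Consider FPMM with the storage and partition above. For any grouping satisfying (12), the strategy meets both privacy requirements of Section II-B. It achieves the recovery threshold $P$ in (8), with*

$$
D=\frac{\lambda\gamma P}{LM},\quad
C_s=O\!\left(\frac{R\lambda\omega+V\omega\gamma}{K}+\frac{\lambda\omega\gamma}{LKM}\right),\quad
C_d=O\!\left(\frac{\lambda\gamma\,\mu(P)}{LM}\right).
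$$

*In particular, the following threshold is achieved whenever it is at most $N$:*

$$
\begin{aligned}
\min\{&(L+1)(KM+K+T_{\mathbf B}-1)+T_{\mathbf A}-T_{\mathbf B}-1,\\
&(M+1)(LK+K+T_{\mathbf A}-1)+T_{\mathbf B}-T_{\mathbf A}-1,\\
&2LKM+2K+T_{\mathbf A}+T_{\mathbf B}-3\}.
\end{aligned}
$$

*Proof.* The last sum in (13) has degree less than $s$, so reconstruction works as in Section III-B. Substituting (12) in (9) gives the displayed minimum.

Given the inputs, the two families of queries are independent, and each involves only its own index. By the bijection in the proof of Theorem 1, the values of the $\tilde q_\ell^{(r)}$ at any $T_{\mathbf A}$ servers are jointly uniform. So the conditional law of the view of those servers does not depend on $\theta_{\mathbf A}$. Averaging over the other inputs gives independence. The same argument applies to $\theta_{\mathbf B}$.

The costs are counted as in Theorem 2. Evaluating (13) adds $O(R\lambda\omega/K)$ operations per server. ∎

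## V. Comparisons With Related Works

### A. Comparison With the Original Proof

The extreme groupings have the following shifts.

| Grouping | $u_\ell$ | $c$ | $w_m$ | $d$ |
|---|---|---|---|---|
| of $L$, with $J=1$ | $\ell(KM+t)$ | $(L-1)(KM+t)+KM$ | $mK$ | $KM$ |
| of $M$, with $J=1$ | $\ell K$ | $LK$ | $m(LK+s)$ | $(M-1)(LK+s)+LK$ |
| of $M$, with $G=1$ | $\ell MK$ | $LKM$ | $mK$ | $LKM$ |

After renumbering the blocks from $1$, these are exactly the degree parameters in Lemmas 2 and 5 of [1]. Our Theorems 1–3 therefore contain Theorems 1–4 of [1], for the same strategies.

The proof in [1] expands $fh$ into six sums and derives a distinctness condition and five sets of forbidden exponents. Checking the three choices against these conditions is left to the reader, as is the corresponding work for FPMM. Lemma 1 replaces the expansion and all six checks. It never expands a product involving a tail, because the degree bound treats $F_gh$ as a whole. It also explains why the PSMM and FPMM thresholds agree when $S=K+T_{\mathbf A}-1$ and $T=T_{\mathbf B}$, as noted in [1, Remark 4]: decoding depends on a tail only through its degree bound.

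### B. Comparison of Recovery Thresholds

The best grouping is never worse than [1], since the extreme groupings are available. For a strict improvement, take any $K\ge1$ and $n\ge2$, and let

$$
L=M=n^2,\qquad s=t=Kn^2.
$$

This is PSMM with $S=Kn^2$ and $T=K(n^2-1)+1$, or FPMM with $T_{\mathbf A}=T_{\mathbf B}=K(n^2-1)+1$. All three values in (9) equal $2Kn^4+2Kn^2-1$. The grouping $G=J=n$ gives

$$
P=K(n^4+2n^3+2n^2-2n+1)-1.
$$

This saves $K(n-1)^3(n+1)$ responses, and the ratio of the two thresholds tends to $1/2$ as $n\to\infty$. The storage, upload and work per server are unchanged.

We do not claim that (8) is optimal. For two confidential factors with $K=1$ and $L=M=s=t$, the degree tables of [10] have a smaller second-order term. They leave gaps among the noise exponents and rely on suitably chosen evaluation points in a sufficiently large field. Here the gaps lie among the data exponents and each tail is consecutive, so any distinct nonzero points and ordinary interpolation suffice.

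## VI. Conclusion

For Reed–Solomon-coded storage, the PSMM and FPMM theorems of Zhu, Li and Li follow from one coefficient identity, a standard masking argument and an operation count. Packing blocks into equal groups turns their three exponent choices into a single construction with a single verification. For some parameters, the same construction also gives a lower recovery threshold.
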